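# The Worst-Case Number of Convex Scalarizations for Properly Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multiobjective program with a fixed number $p\ge4$ of objectives and a finite number $N$ of nondominated points, and let $\theta=(\sqrt p-1)^2$. We show that $O(NM^{\theta+1})$ improved ε-constraint problems suffice to find all nondominated points whose trade-offs are at most $M$. Conversely, if $M$ is large and $N\ge M^p$, every deterministic algorithm that accesses the problem only through convex scalarizations needs $\Omega(NM^{\theta-1/\sqrt p})$ of them in the worst case. The worst-case cost per nondominated point is therefore $M^{p-2\sqrt p+O(1)}$. For integer objective values between $1$ and $M$, the entire nondominated set can be found with $NM^{\theta}$ subproblems up to logarithmic factors. This exponent is optimal for convex scalarizations when $p$ is a square. Both upper bounds come from an entropy inequality for the corners of the search region.

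**Keywords:** Multiobjective programming, scalarization, properly efficient solution, ε-constraint method, local upper bound, entropy.

## 1 Introduction

### 1.1 Basics

We study the multiobjective program

$$\min\,(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X, \tag{MOP}$$

where $X\ne\emptyset$ is compact and $f$ is continuous. Let $Y=f(X)$. For vectors, $y\leqq y'$ and $y<y'$ mean that the weak or the strict inequality holds in every component. The nondominated set $Y_N$ consists of the minimal elements of $Y$ with respect to $\leqq$. Unless stated otherwise, it is finite and has $N$ elements.

We write $\|\cdot\|$ for the maximum norm, $\max(d)$ for the largest component of a vector $d$, and $\mathbf 1$ for the all-ones vector. Logarithms are binary, and powers of two may have negative exponents. The number $p\ge4$ is fixed, and constants in $O$, $\Omega$ and $\Theta$ depend only on $p$. Throughout,

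$$\theta:=(\sqrt p-1)^2 .$$

**Definition 1** *Let $M\ge1$. A point $z\in\mathbb R^p$ withstands $y\in\mathbb R^p$ if $\max(z-y)\le M\max(y-z)$, or equivalently, if*

$$\max(y-z)\ \ge\ \|y-z\|/M. \tag{1}$$

*A point of $Y$ is $M$-proper if it withstands every point of $Y$.*

The $M$-proper points are the images of the solutions that are properly efficient in the sense of Geoffrion (1968) with the prescribed constant $M$; see also Shukla *et al.* (2020). An algorithm *generates the $M$-proper points* if it returns a subset of $Y_N$ that contains all of them.

We ask how many single objective problems this takes. Section 1.2 describes the subproblems, and Section 1.3 discusses earlier work and our results. Section 2 develops the entropy bound and applies it to integer objectives. Section 3 gives the algorithm for $M$-proper points, and Section 4 proves the lower bounds. Section 5 summarizes.

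### 1.2 The Improved ε-constraint Method

Ehrgott and Ruzika (2008) add slack and surplus variables to the ε-constraint problem. With equal weights $0<\lambda\le\mu<\infty$ for all constraints, their problem is

$$\begin{aligned}\min\ & f_k(x)-\lambda\sum_{i\ne k}s_i^++\mu\sum_{i\ne k}s_i^-\\ \text{subject to }& f_i(x)+s_i^+-s_i^-\le\varepsilon_i,\quad s_i^+,s_i^-\ge0\quad(i\ne k),\qquad x\in X.\end{aligned}\tag{$P^{comb}$}$$

Eliminating $s^+$ and $s^-$ shows that $P^{comb}$ minimizes

$$\varphi(y)=y_k+\sum_{i\ne k}\max\{\lambda(y_i-\varepsilon_i),\ \mu(y_i-\varepsilon_i)\}$$

over $Y$. Since $\varphi$ is strictly increasing in each variable, every minimizer is nondominated. If the optimal value is $\varphi^*$, we say that the subproblem *excludes* all $z\in\mathbb R^p$ with $\varphi(z)<\varphi^*$. Excluded points do not belong to $Y$.

**Lemma 1** *Let $P\subset\mathbb R^p$ be finite.*

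1. *Let $k$, $\varepsilon$ and $\tau\in\mathbb R$ be such that every $y\in P$ has $y_k>\tau$, or $y_i>\varepsilon_i$ for some $i\ne k$. Then $\varphi>\tau$ on $P$ for all sufficiently small $\lambda$ and large $\mu$.*
2. *If no $y\in P$ satisfies $y\leqq u$, then one problem $P^{comb}$ either returns a point outside $P$ or excludes all $z\leqq u$.*

**Proof:**
If $y_k>\tau$, then $\varphi(y)\ge y_k+\lambda\sum_{i\ne k}(y_i-\varepsilon_i)>\tau$ for small $\lambda$. If $y_i>\varepsilon_i$, then $\varphi(y)\to\infty$ as $\mu\to\infty$, uniformly in $\lambda\le1$. For the second part, take $k=p$, $\varepsilon_i=u_i$ and $\tau=u_p$. If the returned point is in $P$, then $\varphi^*>u_p\ge\varphi(z)$ for all $z\leqq u$. □

We call the subproblem in part 2 a *test of the orthant* $\{z\leqq u\}$.

Our lower bounds hold for a much larger class of subproblems.

**Definition 2** *A convex scalarization is a problem $\min\{\psi(y):y\in Y\cap Q\}$, where $Q\subset\mathbb R^p$ is convex and $\psi:Q\to\mathbb R$ is quasiconvex. Solving it yields an arbitrary optimal $y$, or the information that there is none.*

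This class contains $P^{comb}$, the weighted sum and ε-constraint problems, and the weighted and augmented Tchebycheff problems. It does not contain disjunctive formulations such as that of Sylva and Crema (2004), whose subproblems acquire new binary variables with every point found.

### 1.3 Criticism

Ehrgott and Ruzika show that every properly efficient solution solves $P^{comb}$ for suitable finite parameters. These parameters are computed from the solution itself, so the result does not say how much work it takes to find all such solutions.

Existing counts concern the whole set $Y_N$. Laumanns *et al.* (2006) use at most $(N+1)^{p-1}$ subproblems. Dächert and Klamroth (2015) obtain a linear bound for three objectives. Klamroth *et al.* (2015) obtain $O(N^{\lfloor p/2\rfloor})$ in general by counting local upper bounds, which are the corners of the region not dominated by known points. This count is tight as a function of $N$ alone (Kaplan *et al.*, 2008). None of these bounds improves when the decision maker limits the trade-offs.

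A uniform grid of ε-values suggests a cost of about $M^{p-1}$ per point. The usual worst-case example, a product of planar staircases, suggests $M^{\lfloor p/2\rfloor-1}$. For large $p$ the answer is neither. Let $\theta^*$ be the infimum of all $\gamma$ such that some deterministic algorithm, using only convex scalarizations, always generates the $M$-proper points with $O(NM^\gamma)$ subproblems. Theorems 2 and 4 give

$$\theta-\frac1{\sqrt p}\ \le\ \theta^*\ \le\ \theta+1 . \tag{2}$$

The upper bound uses only $P^{comb}$ and needs no assumption on the range or spacing of the objective values. For $Y\subset\{1,\dots,M\}^p$, Theorems 1 and 3 determine the corresponding exponent for generating all of $Y_N$ exactly, whenever $p=b^2$ or $p=b(b+1)$ for an integer $b$.

Several ideas come from other areas. Lemma 2 adapts the random ordering proof of the Caro–Wei bound (see Alon and Spencer, 2016), which Tamo *et al.* (2016) use for locally recoverable codes. Rounding points according to their distance, and skipping empty scales, is familiar from approximate Voronoi diagrams (Har-Peled, 2001). Lemma 7 is a variant of the hiding set argument of Kaibel and Weltge (2015). Exponents resembling those of Theorem 3 occur for Delaunay triangulations of uniform samples of polyhedra (Amenta *et al.*, 2012). Our upper bounds need no sampling condition.

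## 2 An Entropy Bound for the Search Region

Each coordinate of a corner of the search region can be recovered from approximate values of the other coordinates. These approximate values carry little more information than one nondominated point. We first turn this kind of redundancy into an inequality.

Let $H$ denote Shannon entropy. For $0<w\le1$ define

$$\alpha(w):=\max_{d=0,1,2,\dots}\Big(\frac d{d+1}-wd\Big).$$

The expression in parentheses equals $1+w-\frac1{d+1}-w(d+1)$. Hence $\alpha(w)\le(1-\sqrt w)^2$, and

$$\eta:=p\,\alpha(1/p)=p+1-\min_{b=1,2,\dots}\Big(b+\frac pb\Big)\ \le\ \theta. \tag{3}$$

**Lemma 2** *Let $C$ be a random variable with finitely many values. Let finitely many $\{0,1\}$-valued random variables, called bits, be partitioned into sets $B_1,\dots,B_p$. For each $i$, let $R_i$ be a set of bits outside $B_i$ such that $C$ and $R_i$ together determine $B_i$. Then, for $0<w\le1$,*

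$$H(B_1,\dots,B_p\mid C)\ \le\ \alpha(w)\sum_j|B_j|+w\sum_iH(R_i\mid C).$$

**Proof:**
Fix a linear order of the bits. For $\beta\in R_i$, let $h_i(\beta)\in[0,1]$ be the entropy of $\beta$ conditional on $C$ and on the bits of $R_i$ that precede $\beta$. By the chain rule, $\sum_{\beta\in R_i}h_i(\beta)=H(R_i\mid C)$.

Go through the indices $i$ in a uniformly random order. For each $i$, list the bits of $R_i$ in the fixed order, and then those of $B_i$. Expand $H(B_1,\dots,B_p\mid C)$ by the chain rule along this list. A bit $\beta$ contributes only at its first appearance. It contributes at most $h_i(\beta)$ if it first appears in $R_i$, and nothing if it first appears in its own set $B_j$.

Suppose that $\beta\in B_j$ lies in exactly $d$ of the sets $R_i$, and let $S\in[0,d]$ be the sum of the corresponding $h_i(\beta)$. Among these $d$ indices and $j$, each comes first with probability $1/(d+1)$. The expected contribution of $\beta$ is thus at most $S/(d+1)$. The difference $S/(d+1)-wS$ is linear in $S$, and it is at most $\alpha(w)$ for $S=0$ and for $S=d$. So the expected contribution is at most $\alpha(w)+wS$. Summing over all bits proves the lemma. □

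For an integer $t\ge0$ we write $[v]_t:=\lceil v/2^t\rceil$, componentwise if $v$ is a vector.

**Lemma 3** *Let $I\subset\{1,\dots,p\}$. Let $L\ge1$, $\sigma_j\in\{0,\dots,L\}$ and $t_{ij}\ge0$ ($i\in I$, $j\ne i$) be integers, with $\sigma_j=L$ for $j\notin I$. Let $V\subset\mathbb Z^p$ be finite and nonempty, with $v_j$ divisible by $2^{\sigma_j}$ for all $v\in V$ and all $j$. Suppose that each $v\in V$ has witnesses $g^i(v)\in\mathbb R^p$, $i\in I$, such that*

- *(W1) $g^i_i(v)=v_i$, and $2^{t_{ij}}\le v_j-g^i_j(v)<2^{t_{ij}+1}$ for $j\ne i$;*
- *(W2) no $v'\in V$ with $[v']_L=[v]_L$ satisfies $g^i(v)<v'$.*

*For $v$ uniformly distributed on $V$ and $i\in I$, put*

$$C=[v]_L,\qquad W_i=\big(v_i,\ ([v_j]_{t_{ij}})_{j\ne i}\big),\qquad d_i=|\{j\ne i:t_{ij}<L\}|.$$

*Then, for $0<w\le1$,*

$$H(v\mid C)\le\alpha(w)\sum_j(L-\sigma_j)+w\sum_{i\in I}H(W_i\mid C), \tag{4}$$

*and for $i\in I$,*

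$$H(W_i\mid C)\le d_iL,\qquad H(W_i)\le H(g^i(v))+p. \tag{5}$$

**Proof:**
Suppose that $v,v'\in V$ have the same $C$, and that $[v_j]_{t_{ij}}=[v'_j]_{t_{ij}}$ for all $j\ne i$. Then $v'_j>v_j-2^{t_{ij}}\ge g^i_j(v)$ for $j\ne i$. By (W2), $v'_i\le g^i_i(v)=v_i$. By symmetry, $v'_i=v_i$. Thus $C$ and the numbers $[v_j]_{t_{ij}}$, $j\ne i$, determine $v_i$.

Let $B_j$ consist of the parities of $[v_j]_t$ for $\sigma_j\le t<L$. The number $[v_j]_t$ is determined by its parity and $[v_j]_{t+1}$. Hence $C$ and $B_j$ determine $v_j=2^{\sigma_j}[v_j]_{\sigma_j}$.

For $i\in I$, let $R_i$ contain the bits of $B_j$ with $t\ge t_{ij}$, for all $j\ne i$. Then $C$ and $R_i$ determine all $[v_j]_{t_{ij}}$, and therefore $v_i$, $B_i$ and $W_i$. Conversely, $W_i$ determines $R_i$. It follows that $H(W_i\mid C)=H(R_i\mid C)\le|R_i|\le d_iL$. For $i\notin I$ the set $B_i$ is empty, and we take $R_i=\emptyset$. Lemma 2 now gives (4).

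Finally, by (W1), the vector $g^i(v)$ determines $v_i$ and leaves at most two values for each $[v_j]_{t_{ij}}$. This gives the second inequality in (5). □

The first application is to integer objectives. Let $Y\subset\{1,\dots,M\}^p$, and let $2^L$ be the smallest power of two above $M$. Following Klamroth *et al.* (2015), the *local upper bounds* of $P\subset Y$ are the maximal vectors $v\leqq2^L\mathbf 1$ for which no $y\in P$ satisfies $y<v$.

**Theorem 1** *Let $M\ge2$ and $Y\subset\{1,\dots,M\}^p$. For every $0<w\le1$, the number $U$ of local upper bounds of $Y_N$ satisfies*

$$U=O\big(N^{wp}\,M^{\alpha(w)p}\,\log^{p(p-1)}M\big).$$

*The set $Y_N$ can be generated with at most $N+U$ problems $P^{comb}$. In particular, $O(NM^{\eta}\log^{p(p-1)}M)$ of them suffice.*

**Proof:**
Let $v$ be a local upper bound, and let $I=\{i:v_i<2^L\}$. By maximality, for each $i\in I$ there is $g^i(v)\in Y_N$ with $g^i_i(v)=v_i$ and $g^i_j(v)<v_j$ for $j\ne i$. In particular $v\in\{1,\dots,2^L\}^p$. Define $t_{ij}$ by (W1).

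Group the local upper bounds by $I$ and $(t_{ij})$. There are $O(L^{p(p-1)})$ groups. Lemma 3 applies to each group $V$, with $\sigma_i=0$ for $i\in I$. Here $C$ is constant and $H(g^i(v))\le\log N$. Therefore

$$\log|V|=H(v)\le\alpha(w)pL+wp(\log N+p),$$

which proves the bound on $U$.

For the second claim we use the generic algorithm of Klamroth *et al.* (2015). Start with $P=\emptyset$. Repeatedly choose an unmarked local upper bound $v$ of $P$, and test the orthant $\{z\leqq v-\mathbf 1\}$. If a new point is returned, add it to $P$. Otherwise mark $v$. In that case no $y\in Y$ satisfies $y<v$, so $v$ is a local upper bound of $Y_N$. Hence there are at most $N+U$ tests.

For any $y\in Y_N\setminus P$, no point of $P$ is strictly below $y+\mathbf 1$. So $y+\mathbf 1\leqq v$ for some local upper bound $v$ of $P$, and this $v$ is unmarked. The algorithm therefore ends with $P=Y_N$. The last claim is the case $w=1/p$. □

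For $w=1/2$ we have $\alpha(w)=0$, and we recover the known bound $N^{p/2}$ for even $p$, up to logarithms. Smaller values of $w$ exchange powers of $N$ for powers of $M$.

## 3 An Algorithm for Properly Efficient Solutions

We now allow arbitrary real objective values. Condition (1) permits us to round a known point by about $1/M$ times its distance from the place where we search. The difficulty is that there can be arbitrarily many length scales, and that the witnesses of one corner can lie at different scales.

Increasing $M$ only enlarges the set of $M$-proper points, so we assume that $M\ge2$ is a power of two. For a power of two $s$, an *$s$-cube* is a set $\{x:c-s\mathbf 1<x\leqq c\}$ with $c\in s\mathbb Z^p$.

The algorithm maintains the set $P\subset Y_N$ of all points returned so far. It starts by solving one problem $P^{comb}$ with $\lambda=\mu=1$. A *candidate* is a point $z\in\mathbb R^p\setminus P$ that withstands all points of $P$ and has not been excluded. The candidates are described by a Boolean combination of known linear inequalities, so choosing one requires no subproblem. Every $M$-proper point outside $P$ is a candidate.

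As long as there is a candidate, choose one and call it $z$. Let $y$ be a point of $P$ nearest to $z$, called the *anchor*. Put

$$a=\|y-z\|,\qquad\Gamma=\Big\{y'\in P:\|y'-y\|\le\frac a{4M}\Big\},\qquad D=\min_{y'\in P\setminus\Gamma}\|y'-y\|,$$

with $D=\infty$ if $P=\Gamma$. Perform Step A if $D\ge16Ma$, and Step B otherwise. A step is *idle* if it returns no new point.

**Step A.** By (1) there is $k$ with $y_k-z_k\ge a/M$. Solve one problem $P^{comb}$ with this $k$ and the following parameters.

If $D=\infty$, take $\lambda=\mu=1/(4pM)$ and any $\varepsilon$. If $D<\infty$, take $\varepsilon_i=y_i+D/(4M)$. By (1), every $y'\in P\setminus\Gamma$ has an index $i$ with $y'_i-z_i\ge(D-a)/M$. For this index,

$$y'_i-y_i\ge D/M-2a>D/(4M).$$

By Lemma 1 we can therefore choose $\lambda\le1/(4pM)$ and $\mu$ such that $\varphi(y')>y_k\ge\varphi(y)$ for all $y'\in P\setminus\Gamma$.

In both cases, an idle Step A returns a point of $\Gamma$.

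**Step B.** Let $\rho$ be the power of two with $\rho\le a<2\rho$. Within this step, measure lengths in units of $\rho/(2M)$, so that $\rho=2M=:2^L$. Let $c$ be the upper corner of the $\rho$-cube containing $z$.

For $x\leqq c$, let $\sigma(x)$ be the largest $\sigma\in\{1,\dots,L\}$ with $\|c-x\|\ge2^\sigma\rho$, and let $\sigma(x)=0$ if there is none. Round $x$ down to

$$\hat x:=2^{\sigma(x)}\big([x]_{\sigma(x)}-\mathbf 1\big),\qquad\text{so that}\quad x-2^{\sigma(x)}\mathbf 1\leqq\hat x<x.$$

Let $x\in P$ and $x\leqq c$. Then $\|x-z\|\ge\rho$, and hence $\|c-x\|\le2\|x-z\|$. It follows that $2^{\sigma(x)}\le\|x-z\|/M\le\max(x-z)$. So $\hat x<z$ does not hold.

We can thus choose a maximal vector $v$ with $z\leqq v\leqq c$ for which the set

$$E:=\{x\in\mathbb R^p:x\leqq c,\ \hat x<v\}$$

contains no point of $P$. Note that $z\in E$, and that $E$ is determined by $\rho$ and $v$.

Put $u^\sigma=2^\sigma[v]_\sigma$. Then $u^0\leqq u^1\leqq\dots\leqq u^L=c$, and $\hat x<v$ is equivalent to $x\leqq u^{\sigma(x)}$. Hence $E$ is the union of the $1+pL$ orthants

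$$\{x\leqq u^0\}\qquad\text{and}\qquad\{x\leqq u^\sigma,\ x_j\le c_j-2^\sigma\rho\}\quad(1\le\sigma\le L,\ 1\le j\le p).$$

Test these orthants one by one, stopping if a new point is returned. An idle Step B excludes all of $E$.

It remains to count the idle steps. We first show that only few scales matter for an average point.

**Lemma 4** *Let $P$ have at most $N$ points, and let $\kappa\ge2$ be a power of two. For a power of two $s$, let*

$$P(s)=\{x\in P: s\le\|x-x'\|\le\kappa s\text{ for some }x'\in P\},$$

*and let $n(s)$ be the number of $s$-cubes meeting $P(s)$. Then $\sum_sn(s)=O(N\log\kappa)$.*

**Proof:**
Let $S_s$ be a maximal subset of $P$ with pairwise distances at least $s/2$. Each point of $P$ has a representative in $S_s$ at distance less than $s/2$. Join two points of $S_s$ if their distance is at most $2\kappa s$, and let $S'_s$ be the set of non-isolated vertices of this graph.

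Two points of $P$ at a distance in $[s,\kappa s]$ have distinct, adjacent representatives. Hence $n(s)\le2^p|S'_s|$.

Two-colour a spanning forest of $S'_s$, and delete the larger colour class from $S_s$. Each deleted point has a remaining neighbour. So $P$ is covered by at most $|S_s|-|S'_s|/2$ balls of radius $3\kappa s$. Each such ball contains at most one point of $S_{16\kappa s}$. Therefore

$$|S'_s|\le2\big(|S_s|-|S_{16\kappa s}|\big).$$

The sum of the right-hand sides over all $s$ telescopes to at most $2N\log(16\kappa)$. □

Consider any finite initial part of a run. From now on, $P(s)$ and $n(s)$ refer to the set $P$ at the end of this part and to $\kappa=512M^2$.

**Lemma 5** *The number of idle Steps A is $O(N\log M)$.*

**Proof:**
Take two idle Steps A with the same index $k$, and mark the data of the later one with primes. Let $\varphi$ be the objective of the earlier step and $y^*\in\Gamma$ the point it returned. We show that neither of the following cases can occur.

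Case 1: $D=D'=\infty$.

Case 2: $D,D'\in[s,2s)$ for a power of two $s$, and $\|y-y'\|\le s/2$.

In both cases $y,y^*\in\Gamma'$. This is clear in Case 1. In Case 2 we have $\|y^*-y\|\le D/(64M^2)<s/2$, so both points are at distance less than $s\le D'$ from $y'$. Consequently

$$\|z'-y\|\le2a',\qquad\|z'-y^*\|\le2a',\qquad y^*_k-z'_k\ge\frac{3a'}{4M}.$$

In Case 1, $\varphi$ is affine. In Case 2 we have $2a'\le D'/(8M)\le D/(4M)$, so both $z'$ and $y^*$ satisfy the ε-constraints of the earlier step. In either case

$$\varphi(z')-\varphi(y^*)=z'_k-y^*_k+\lambda\sum_{i\ne k}(z'_i-y^*_i)\le-\frac{3a'}{4M}+\frac{a'}{2M}<0.$$

Thus the earlier step excluded $z'$, a contradiction.

Hence at most $p$ idle Steps A have $D=\infty$. For given $k$ and $s$, the anchors of those with $D\in[s,2s)$ lie in $P(s)$ and are more than $s/2$ apart. An $s$-cube contains at most $2^p$ of them. Lemma 4 completes the proof. □

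**Lemma 6** *There is $\chi\in[0,1)$, depending only on $p$, such that for each $\rho$ the number of idle Steps B with this value of $\rho$ is*

$$O\big(n(s)\,M^{\theta+\chi}\log^{p^2}M\big),\qquad\text{where } s=\rho/(8M).$$

**Proof:**
We use the units of Step B. Different idle steps have different vectors $v$, since the first of them excludes $E$ and the candidate of a step lies in its set $E$.

*Witnesses.* Consider one idle step, and let $I=\{i:v_i<c_i\}$. By maximality of $v$, for each $i\in I$ there is $x^i\in P$ with $x^i\leqq c$ whose rounding $g^i(v):=\hat x^i$ satisfies $g^i_i(v)=v_i$ and $g^i_j(v)<v_j$ for $j\ne i$.

Put $\sigma_i=\sigma(x^i)$ for $i\in I$, and $\sigma_i=L$ otherwise. Then $v_i$ is a multiple of $2^{\sigma_i}$ for every $i$. For $i\in I$ we have $c_i-\rho<v_i<c_i$. This forces $\sigma_i<L$, and thus

$$\|c-x^i\|<2^{\sigma_i+1}\rho\le2M\rho. \tag{6}$$

Define $t_{ij}$ by (W1). The difference $v_j-g^i_j(v)$ is a positive integer, and by (6) it is less than $2^{\sigma_i+1}\rho+2^{\sigma_i}$. So

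$$0\le t_{ij}\le L+\sigma_i+1. \tag{7}$$

Group the idle steps by $I$, $(\sigma_i)$ and $(t_{ij})$. There are $O(L^{p^2})$ groups. Let $V$ be the set of vectors $v$ in one group. If $[v]_L=[v']_L$, the two steps have the same $c$ and use the same rounding. The set $E$ belonging to $v'$ has been excluded, so it contains no point of $Y$. In particular it does not contain $x^i$. This is (W2), and Lemma 3 applies to $V$.

*Entropy of the witnesses.* In Step B the anchor $y$ has a partner in $P$ at distance $D$, where $2s<D<32M\rho$. A point of $P$ within $5M\rho$ of $y$ is at distance at least $s$ from one of these two points, and at most $37M\rho\le\kappa s$ from both. It therefore lies in $P(s)$. By (6) and $\|c-y\|<3\rho$, this applies to $y$ and to all $x^i$.

Within a group, the $s$-cube of $x^i$ determines $g^i(v)$. The $s$-cube of $y$ leaves $O(1)$ possibilities for $C=c/\rho$. By (5) there is thus a number $h=\log n(s)+O(1)$ with

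$$H(C)\le h\qquad\text{and}\qquad H(W_i)+p\le h\quad(i\in I).$$

*Witnesses at different scales.* Fix $i\in I$, and write $d=d_i$ and $e=p-1-d$. The variable $W_i$ determines $C_i$ and all $C_j$ with $t_{ij}<L$. By (7), it leaves at most $2^{\sigma_i+1}$ values for each of the other $e$ components of $C$. Hence $H(C,W_i)\le h+e\sigma_i$. By (5) we also have $H(C,W_i)\le h+dL$. Together,

$$H(C,W_i)-\theta\sigma_i\ \le\ h+\min\{e\sigma_i,dL\}-\theta\sigma_i. \tag{8}$$

If $e\le\theta$, the right-hand side is at most $h$. If $e>\theta$, then $\theta\sigma_i\ge(\theta/e)\min\{e\sigma_i,dL\}$, so it is at most $h+Ld(e-\theta)/e$. In this case $d+(e-\theta)=p-1-\theta=2\sqrt\theta$, and therefore

$$d(e-\theta)\le\theta<e.$$

Since $d$ takes finitely many values, there is $\chi\in[0,1)$ such that the right-hand side of (8) is always at most $h+\chi L$.

Finally apply (4) with $w=1/p$, and use $\alpha(1/p)\le\theta/p$ from (3). For $i\notin I$, let $W_i$ be a constant and recall that $\sigma_i=L$. We obtain

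$$\log|V|=H(C)+H(v\mid C)\le\frac1p\sum_{i=1}^p\Big(\theta(L-\sigma_i)+H(C,W_i)\Big)\le h+(\theta+\chi)L.$$

Multiplying the resulting bound on $|V|$ by the number of groups proves the lemma. □

**Theorem 2** *Let $Y_N$ have $N<\infty$ points, and let $M\ge1$. The algorithm generates the $M$-proper points with $O(NM^{\theta+1})$ problems $P^{comb}$, all with positive finite weights.*

**Proof:**
At most $N$ steps are not idle. By Lemmas 4, 5 and 6, any finite initial part of the run contains $O(NM^{\theta+\chi}\log^{p^2+1}M)$ idle steps. So the algorithm stops. At that time there is no candidate, and hence $P$ contains every $M$-proper point. Each step solves $O(\log M)$ subproblems. Since $\chi<1$, the total is $O(NM^{\theta+1})$. □

Points with very large trade-offs need not be counted in $N$. To see this we widen the ordering cone in the usual way (Wierzbicki, 1986).

**Corollary 1** *Suppose that the number $N'$ of $3pM$-proper points is finite, while $Y_N$ may be infinite. Then the $M$-proper points can be generated with $O(N'M^{\theta+1})$ problems $P^{comb}$ for the objectives $\tilde f_i=f_i+\frac1{2pM}\sum_jf_j$.*

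**Proof:**
Let $y,y'\in Y$, $d=y'-y$ and $t=\max(d)$. Let $\tilde d=d+\frac1{2pM}(\sum_jd_j)\mathbf 1$ be the difference of the transformed points.

If $y$ is $M$-proper, then $\sum_jd_j\ge-pMt$. So $\max(\tilde d)\ge t/2$ and $\max(-\tilde d)\le(M+\frac12)t$. Thus $y$ is $(2M+1)$-proper in the transformed problem.

If $y$ is nondominated in the transformed problem, then $\max(\tilde d)\ge0$. This gives $t\ge0$ and $-2pMt\le\sum_jd_j\le(p-1)t-\max(-d)$. So $y$ is $3pM$-proper, and the transformed problem has at most $N'$ nondominated points. Now apply Theorem 2 with the bound $2M+1$. □

## 4 Lower Bounds for Convex Scalarizations

In this section an *algorithm* is a deterministic adaptive procedure that learns about $Y$ only by solving convex scalarizations. It must be correct whichever optimal points the solver returns. Every finite set $Y$ is an instance, with $X=Y$ and $f$ the identity.

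Let $Z$ and $G$ be disjoint finite subsets of $\mathbb R^p$. We call $(Z,G)$ *$M$-hiding* if

- (H1) every $z\in Z$ withstands every $g\in G$;
- (H2) the segment between any two distinct points of $Z$ contains a point $x$ with $x\geqq g$ for some $g\in G$.

**Lemma 7** *Let $(Z,G)$ be $M$-hiding. Let $Y$ consist of $G$ and one point $x$ as in (H2) for each pair in $Z$. Then $Y_N\subset G$, and every algorithm that generates the $M$-proper points solves at least $|Z|$ subproblems on $Y$.*

**Proof:**
Every point of $Y$ is $\geqq$ some $g\in G$, so $Y_N\subset G$. By (H1) and $Z\cap G=\emptyset$, no $z\in Z$ is $\geqq$ a point of $G$, so $z\notin Y$. A point that withstands $g$ also withstands every $x\geqq g$. Hence $z$ is $M$-proper in $Y\cup\{z\}$.

Consider a subproblem $(\psi,Q)$ solved on $Y$. Let $\psi^*$ be its optimal value, with $\psi^*=\infty$ if it is infeasible. Its answer remains valid for $Y\cup\{z\}$ unless $z$ lies in the convex set $\{x\in Q:\psi(x)<\psi^*\}$. This set misses $Y$. By the construction of $Y$, it contains at most one point of $Z$.

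If fewer than $|Z|$ subproblems are solved, then all answers are valid for some $Y\cup\{z\}$. Given these answers, the algorithm returns the same subset of $Y$ on that instance, and misses $z$. □

The following configuration is the building block of both lower bounds.

**Example 1** Partition the coordinates into blocks, and let $K\ge1$ be an integer. Let $Z$ consist of the nonnegative vectors with even components that sum to $2K$ on every block. Let $G$ consist of the vectors $2m-\mathbf 1$, where $m$ is a nonnegative integer vector that is supported on one block and has sum $K+1$.

Let $z\in Z$ and $g=2m-\mathbf 1\in G$. On the block of $m$ there is an index $j$ with $m_j\ge z_j/2+1$. Hence

$$\max(g-z)\ge1\qquad\text{and}\qquad\|g-z\|\le2K+1. \tag{9}$$

For distinct $z,z'\in Z$, divide $z'-z$ by the greatest common divisor of its components, and add the result to $z$. This gives an integer point $x$ on the segment with an odd component. On the block of that component, $\sum_j\lceil x_j/2\rceil\ge K+1$. So there is an admissible $m\leqq\lceil x/2\rceil$, and $2m-\mathbf 1\leqq x$.

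Thus $(Z,G)$ is $(2K+1)$-hiding. With $q$ blocks of size $b$, we have $|Z|=\Theta(K^{q(b-1)})$ and $|G|=\Theta(K^{b-1})$.

**Theorem 3** *Let $b$ divide $p$, and let $M\ge5$ be an integer. There is an instance $Y\subset\{1,\dots,M\}^p$ with $N=\Theta(M^{b-1})$ on which every algorithm that generates $Y_N$ for all subsets of this grid solves $\Omega(M^{p-p/b})$ subproblems.*

*For these values of $N$, Theorem 1 is tight up to its logarithmic factor. If $p=b^2$ or $p=b(b+1)$, the exponent $\eta$ in Theorem 1 cannot be lowered.*

**Proof:**
Use Example 1 with $p/b$ blocks of size $b$ and $K=\lfloor(M-3)/2\rfloor$, translated by $2\cdot\mathbf 1$. All instances in the proof of Lemma 7 then lie in the grid. The points of $G$ have equal sums, so $Y_N=G$. Lemma 7 gives the lower bound.

For $w=1/(b(b+1))$, the maximum defining $\alpha(w)$ is attained at $d=b$ and equals $(b-1)/(b+1)$. Then $N^{wp}M^{\alpha(w)p}=\Theta(M^{p-p/b})$, which matches the lower bound.

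If $p=b^2$ or $p=b(b+1)$, then $b$ attains the minimum in (3). In this case $M^{p-p/b}=\Theta(NM^\eta)$. □

Without a common grid we can combine blocks of different sizes at different scales. This removes the divisibility condition at a small loss. Let $q$ be the integer nearest to $\sqrt p$, and write $p=qb+r$ with $0\le r<q$. Since $p\ge4$, we have $b\ge2$ and $q\ge\frac34\sqrt p$. Define

$$\gamma:=p+1-q-b-\frac{rb}{qb-1}=\theta-\frac{(q-\sqrt p)^2}q-\frac r{q(qb-1)}.$$

The last two fractions are at most $1/(4q)$ and $1/(2q)$, respectively. Hence $\gamma\ge\theta-1/\sqrt p$. If $p$ is a square, then $\gamma=\theta$.

**Theorem 4** *For all sufficiently large $M$ and all $N\ge M^b$, there is an instance with at most $N$ nondominated points on which every algorithm that generates the $M$-proper points solves $\Omega(NM^\gamma)$ subproblems.*

**Proof:**
Split the coordinates into a set $A$ of size $(q-r)b$ and a set $B$ of size $r(b+1)$. Let $K\ge1$ be an integer and $T=\lfloor K^{1/(qb-1)}\rfloor$. We use Example 1 three times:

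- $(Z^A,G^A)$ on $A$, with $q-r$ blocks of size $b$ and parameter $K$;
- $(Z^B,G^B)$ on $B$, with $r$ blocks of size $b+1$ and parameter $K$;
- $(Z^0,G^0)$ on $A$, with a single block and parameter $T$.

If $r=0$, everything concerning $B$ is omitted. Below, $z^A$ ranges over $Z^A$, $g^A$ over $G^A$, and so on. Let $Z$ consist of the points $(8Kz^0+z^A,\ Tz^B)$. Let $G$ consist of the points of the three types

$$\text{(i) }(0,\ Tg^B),\qquad\text{(ii) }(8Kg^0,\ 0),\qquad\text{(iii) }\big(8Kz^0+g^A,\ K\lfloor Tz^B/K\rfloor\big).$$

*Condition (H2).* All points of $Z^A$, $Z^B$ and $Z^0$ are nonnegative. Take two distinct points of $Z$. If they differ in $z^B$, then (H2) for $(Z^B,G^B)$ gives a point on their segment that is $\geqq$ a point of type (i). If they differ in $z^0$, the same argument works with type (ii). If they differ only in $z^A$, it works with type (iii).

*Condition (H1).* Let $z\in Z$ and $g\in G$. Then $\|g-z\|=O(KT)$. By (9), $\max(g-z)\ge T$ for type (i), and $\max(g-z)\ge6K\ge T$ for type (ii).

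For type (iii) we have $\max(g-z)\ge1$. If $g$ and $z$ use the same $z^0$, this is (9). Otherwise the two points of $Z^0$ have equal sums, so the one used by $g$ exceeds the other by at least $2$ in some component. Then $\max(g-z)\ge16K-2K-1$. Moreover, the component sums of $g$ and $z$ differ by $O(K)$. Hence

$$\max(z-g)\le(p-1)\max(g-z)+O(K)=O(K)\cdot\max(g-z).$$

So $(Z,G)$ is $O(K)$-hiding.

*Sizes.* On each block of $B$, the vector $\lfloor Tz^B/K\rfloor$ has entries in $[0,2T]$ whose sum is within $b+1$ of $2T$. This vector therefore takes $O(T^{rb})$ values. Since $|A|-1+rb=qb-1$,

$$|G|=O\big(K^b+T^{qb-1}K^{b-1}\big)=O(K^b),\qquad|Z|=\Theta\big(T^{|A|-1}K^{p-q}\big)=\Theta(K^{b+\gamma}).$$

Choose $K=\lfloor c_0M\rfloor$, with a constant $c_0>0$ so small that, for large $M$, the pair is $M$-hiding and $|G|+1\le M^b$.

*Copies.* Let $\Lambda$ bound the norms of all points of $Z\cup G$, and let $o=16\Lambda\,(1,-1,0,\dots,0)$. For $i=1,\dots,\lfloor N/(|G|+1)\rfloor$, take the translate of $(Z,G)$ by $io$. Form the unions of these translates, and add the points $(i+\frac12)o$ to the second set.

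Let $z$ belong to one copy of $Z$. If $g$ belongs to a different copy of $G$ or is an added point, then $g-z$ is within $2\Lambda$ of $\xi o$ for some $|\xi|\ge\frac12$. Hence $\|g-z\|\le2\max(g-z)$, and (H1) holds. A segment from the $i$-th copy of $Z$ to a later copy contains a point $\geqq(i+\frac12)o$, so (H2) holds too.

The second set has at most $N$ points, and the first has $\Omega(NM^\gamma)$. Lemma 7 completes the proof. □

## 5 Conclusion

For a fixed number $p\ge4$ of objectives, generating the points with trade-offs at most $M$ costs $M^{p-2\sqrt p+O(1)}$ convex scalarizations per nondominated point in the worst case. The improved ε-constraint method achieves this bound. The table collects the results, with $\theta=(\sqrt p-1)^2$.

| Task and conditions | Worst-case number of subproblems | Result |
|---|---|---|
| $M$-proper points, $N<\infty$ | $O(NM^{\theta+1})$ | Theorem 2 |
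| $M$-proper points, $M$ large, $N\ge M^p$ | $\Omega(NM^{\theta-1/\sqrt p})$ | Theorem 4 |
| All of $Y_N$, $Y\subset\{1,\dots,M\}^p$ | $O(NM^\eta\log^{p(p-1)}M)$, $\eta\le\theta$ | Theorem 1 |
| The same, with $p=b^2$ or $b(b+1)$ and $N=\Theta(M^{b-1})$ | $\Omega(NM^\eta)$ | Theorem 3 |

We have not determined the exact position of $\theta^*$ in the interval (2). Our bounds count subproblems only. They do not limit the effort of choosing candidates, the size of the weights, or the time needed to solve one subproblem.
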